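# Stein Boltzmann Sampling in High Dimension: A Kernel That Replaces Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study *Stein Boltzmann Sampling* (SBS), the global optimization method that runs *Stein Variational Gradient Descent* (SVGD) on a Boltzmann distribution and returns the best particle. Its existing guarantee needs infinitely many particles and infinite time. We analyze the finite-particle, discrete-time iteration on isotropic Gaussian random functions on a high-dimensional sphere, which can have exponentially many local minima. We give an explicit kernel, independent of the objective, with which SBS reaches the algorithmic threshold of these functions, i.e. the best value attainable by Lipschitz algorithms. The method uses no noise and no cooling: its temperature is constant and may be zero. The numbers of particles and iterations are polynomial in the inverse accuracy and independent of the dimension. Under full replica symmetry breaking, the output is an approximate global minimizer. We prove the same guarantee for the Gaussian kernel, with a feedback rule for the temperature.

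## 1 Introduction

We address the minimization of a nonconvex function of many variables, with a number of gradient evaluations that does not grow with the dimension. Serré, Kalogeratos and Vayatis [22] proposed to minimize a function $f$ by applying SVGD [20] to the density proportional to $e^{-\kappa f}$. Under a condition on the kernel, they prove that the mean-field dynamics converges to this density. Their experiments use finitely many particles and one large value of $\kappa$. They observe that this value matters little, and they leave the design of the kernel as an open problem. Two questions remain. Does the finite iteration find good minima of a rugged function? Which kernel should it use?

In this work, we answer both questions for isotropic Gaussian functions on the sphere, also called spherical spin glasses. They are a standard average-case model of nonconvex optimization, and they come with a sharp benchmark, the algorithmic threshold $\mathrm{ALG}$. We show that SBS reaches it at a fixed temperature, when the kernel lets the swarm rotate much faster than it contracts.

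The related literature has two parts. Finite-particle analyses of SVGD bound its sampling error (e.g. [3, 5]), and annealed SVGD was studied empirically in [12]. We know of no earlier dimension-free guarantee for SVGD on objectives with exponentially many local minima. For spin glasses, $\mathrm{ALG}$ was reached by the Hessian descent of Subag [23], and then by message passing [14]. Both are designed for this model and evaluate the function inside the ball. Huang and Sellke [17, 18] proved that no Lipschitz algorithm does better. Sellke [21] proved that low-temperature Langevin dynamics reaches $\mathrm{ALG}$ for homogeneous polynomials, with an argument that relies on the noise. For other covariances, numerical evidence indicates that gradient descent can stop short of it [15]. Coupled replicas and averaged gradients have also been used to smooth other landscapes [4, 8, 13].

The paper is organized as follows. We define SBS on the sphere in Sec. 2 and state the main result in Sec. 3. We treat the Gaussian kernel in Sec. 4, and we discuss the hyperparameters and the mechanism in Sec. 5 and 6. The proofs are in Sec. A and B. They borrow the idea of radial growth from [23], Gaussian conditioning from [7, 9], and the correlation and response functions from [6, 11].

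**Notations.** Let $\Omega$ be the unit sphere of $\mathbb R^d$, let $P_x=I-xx^\top$, and let $f^*=\min_\Omega f$. For a matrix $A$ and a function $g$, the matrix $g[A]$ is obtained by applying $g$ to each entry. The entrywise product is $\odot$.

> **Algorithm 1: SBS on the sphere**
>
> **Input:** $f$; number of particles $N$; number of iterations $n$; step size $\eta$; kernel parameters $\sigma,\alpha$; temperatures $T_t\ge0$.
>
> 1. Draw $X_0^1,\dots,X_0^N$ independently and uniformly on $\Omega$.
> 2. For $t=0,\dots,n-1$, compute the field $v$ of Eq. 2 at temperature $T_t$, and set $X^i_{t+1}=(X^i_t+\eta v(X^i_t))/|X^i_t+\eta v(X^i_t)|$.
> 3. Return the particle $\hat x$ with the smallest value among $X_n^1,\dots,X_n^N$.

## 2 Stein Boltzmann Sampling on the sphere

**Kernel.** The vector fields must be tangent to $\Omega$, so we use a matrix-valued kernel, as in [24]. Let $k_\sigma(x,y)=e^{-|x-y|^2/2\sigma^2}$, $\alpha\in(0,1]$ and $\beta=1-\alpha$. We set
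$$K_\alpha(x,y)=k_\sigma(x,y)\Big(\alpha P_xP_y+\beta\big((x\cdot y)I-yx^\top\big)\Big).\tag{1}$$
For $\alpha=1$, this is the Gaussian kernel projected on the tangent spaces. The matrix that multiplies $\beta$ equals $\sum_{a<b}(J_{ab}x)(J_{ab}y)^\top$, where the $J_{ab}$ generate the rotations of the coordinate planes. Thus, $K_\alpha$ is positive semidefinite, and $K_\alpha(x,x)=P_x$.

**Stein witness.** For the target proportional to $e^{-\kappa f}$, SVGD follows the field
$$\phi(x)=\frac1N\sum_j\big(-\kappa K_\alpha(x,X^j)\nabla f(X^j)+\operatorname{div}_yK_\alpha(x,X^j)\big),$$
where the spherical divergence acts on each row. The field $y\mapsto P_ye$ has divergence $-(d-1)\,y\cdot e$, and rotation fields have divergence zero.

**Particles.** We write $\kappa=d/T$ and $v=\phi/\kappa$, which gives
$$v(x)=-\frac1N\sum_{j}\Big(K_\alpha(x,X^j)\nabla f(X^j)+\frac Td\,k_\sigma(x,X^j)\Big(\alpha(d-1)+\frac{\alpha\,x\cdot X^j+\beta}{\sigma^2}\Big)P_xX^j\Big).\tag{2}$$
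This field is also defined for $T=0$. It only involves the restriction of $f$ to $\Omega$.

## 3 Theory of SBS

**Assumptions.** We use the following model.

**Assumption 3.1 (Objective).** Let $\xi(q)=\sum_{p\ge1}\gamma_p^2q^p$ have a radius of convergence larger than $1$, with $\gamma_p\ne0$ for some $p\geq3$. The objective is
$$f(x)=-d^{-1/2}\sum_{p\ge1}\gamma_p\langle W^{(p)},x^{\otimes p}\rangle,$$
where the entries of the tensors $W^{(p)}$ are independent standard Gaussians, independent of the initial particles.

Thus, $f$ is a centered Gaussian function with covariance $\xi(x\cdot y)/d$. The condition on $\gamma_p$ only excludes polynomials of degree at most two. Up to an additive constant, $\xi(q)=e^{aq}-1$ gives the squared exponential prior of Bayesian optimization. For $\xi(q)=q^3$, the expected number of local minima is exponential in $d$ [1]. By a union bound, random search with $e^{o(d)}$ points only finds values that tend to $0$.

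**The algorithmic threshold.** Let $q_*$ be the supremum of the $q\in[0,1]$ such that $q\xi''(q)<\xi'(q)$, or $0$ if there is none. Let
$$\mathrm{ALG}=\sqrt{q_*\xi'(q_*)}+\int_{q_*}^1\sqrt{\xi''(q)}\,\mathrm dq.$$
This is the threshold of [17, 18]. In their setting, an algorithm with a dimension-free Lipschitz dependence on the tensors improves on $-\mathrm{ALG}$ by a fixed amount only with exponentially small probability. Our proofs do not use this fact.

**Theorem 3.2 (SBS at a fixed temperature).** *Suppose that Assumption 3.1 holds, and let $\sigma>0$. There exist $C_1,c_1>0$, depending only on $\xi$ and $\sigma$, such that the following holds. Let $M\ge C_1$, and let $n\ge M^{C_1}$ be an integer. Run Algorithm 1 with*
$$N=n^2,\qquad \alpha=\eta=1/M,$$
*and any constant temperature $T\in[0,1/n]$. Then,*
$$\lim_{d\to\infty}\mathbb P\big(f(\hat x)\le-\mathrm{ALG}+M^{-c_1}\big)=1.\tag{3}$$
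*If $T=0$ and the iteration is continued, then, with probability tending to $1$, the best particle satisfies this bound at all later iterations.*

The proof is in Sec. B. The algorithm evaluates $n^3$ gradients. For a given covariance, its budget is thus polynomial in the inverse accuracy and does not depend on $d$.

### Application to global optimization

Suppose that $\xi$ is a polynomial, that $\gamma_1=0$, and that $(\xi'')^{-1/2}$ is concave on $(0,1]$. This is the case of full replica symmetry breaking. It is known that $f^*$ then tends to $-\mathrm{ALG}$ in probability [10, 23]. An example is $\xi(q)=q^2+\gamma^2q^4$ with $0<\gamma^2\le1/12$. Combining this with Theorem 3.2 gives the following result.

**Corollary 3.3 (Global minimization).** *For such a covariance, in the setting of Theorem 3.2,*
$$\lim_{d\to\infty}\mathbb P\big(f(\hat x)\le f^*+2M^{-c_1}\big)=1.$$

**Limitations.** The guarantee is an average-case one, and $d$ tends to infinity with the other parameters fixed. Unlike the experiments of [22], it concerns the sphere, exact gradients and a constant step size. The exponents are not optimized. We do not prove that independent gradient descents, or the Gaussian kernel at a fixed temperature, fail to reach $\mathrm{ALG}$.

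## 4 An SBS variant

The Gaussian kernel can be kept if the temperature controls the contraction of the swarm. The rule below heats the swarm when it is more concentrated than a linear ramp prescribes.

**Theorem 4.1 (SBS with feedback).** *Suppose that Assumption 3.1 holds, and let $\sigma>0$. There exist $C_1,c_1>0$, depending only on $\xi$ and $\sigma$, such that Eq. 3 holds for $M\ge C_1$, $n\ge M^{C_1}$, and*
$$N=n^2,\qquad\alpha=1,\qquad\eta=1/M,\qquad T_t=M^{1/4}\Big(\Big|\frac1N\sum_iX_t^i\Big|^2-\frac tn\Big)_+.$$

The proof is in Sec. B.8. Corollary 3.3 therefore holds for this variant too.

## 5 Choice of hyperparameters

**Choice of $\kappa$.** Theorem 3.2 gives one guarantee for all low temperatures, including zero. This agrees with the weak effect of $\kappa$ observed in [22].

**Choice of $\sigma$.** Every fixed bandwidth is allowed. The proof needs the force that a particle exerts on itself to be small compared with the force of the swarm. The choice $\sigma=1/N^2$ of [22] is not covered, as two initial particles would then interact with a weight of about $e^{-N^4}$.

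**Choice of $\alpha$.** This parameter sets the speed of the contraction. Like the other hyperparameters, it needs no tuning to $\xi$, which only determines how large $M$ and $n$ must be.

## 6 Discussion

**Link with Simulated Annealing.** The particles stay on the sphere, but their center lies inside the ball. It starts near the origin and moves outward as the swarm contracts. The variance of the swarm thus plays the role of a temperature, which the kernel lowers slowly. At $T=0$, this happens while the mean value of $f$ decreases at every iteration.

**Variance collapse.** When $N\ll d$, SVGD is known to underestimate the variance of its target [2]. This is a defect for sampling. Here, a slow collapse is the reason why the optimization succeeds, and the particles never need to approximate the Boltzmann distribution.

## 7 Conclusion

We proved that SBS reaches the algorithmic threshold of isotropic Gaussian functions on the sphere with a dimension-free budget. A suitable kernel is enough, without noise or cooling. The sharp budget, and the extension to boxes, remain open.

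## A Gaussian random functions

Let $H=-f$, extended to the unit ball by its series. From now on, $C$ and $c$ are positive constants that depend only on $\xi$ and $\sigma$, and may change from line to line.

By the standard net bound, the injective norm of $W^{(p)}$ is at most $Cp\sqrt d$ for all $p$, with probability tending to $1$. On this event,
$$\sup_{|x|\le1}\big(|H(x)|+|\nabla H(x)|+\|\nabla^2H(x)\|\big)\le C.\tag{4}$$

The next lemma describes $H$ on a subspace that is explored adaptively. The symbol $o(1)$ denotes a quantity whose norm tends to $0$ in probability as $d\to\infty$.

**Lemma A.1 (Cavity field).** *Fix $J\in\mathbb N$, and let $X_0$ be independent of $H$. For $j\le J$, let $x^{(j)}\in\Omega$ be a measurable function of $X_0$ and $\nabla H(x^{(1)}),\dots,\nabla H(x^{(j-1)})$. There exist a random subspace $V$ that contains these points, and a smooth random map $\psi$ from its unit ball to $\mathbb R^d$, such that the following holds uniformly on this ball.*

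*(i) $H(x)=x\cdot\psi(x)+o(1)$ and $\nabla H(x)=\psi(x)+D\psi(x)^\top x+o(1)$.*

*(ii) $\psi(x)\cdot\psi(y)=\xi'(x\cdot y)+o(1)$. This relation can be differentiated once in $x$ and once in $y$.*

*(iii) If $e$ is a unit vector determined by $X_0$, then $e\cdot\psi(x)=o(1)$ and $D\psi(x)^\top e=o(1)$.*

*Proof.* In any fixed orthonormal basis, $H(x)=d^{-1/2}\sum_{\mathbf a}c_{\mathbf a}W_{\mathbf a}x^{\mathbf a}$. The sum is over multi-indices, $c_{\mathbf a}^2=\gamma_{|\mathbf a|}^2|\mathbf a|!/\mathbf a!$, and the $W_{\mathbf a}$ are independent standard Gaussians.

**Conditioning.** Apply the Gram–Schmidt process to the points, with a measurable choice of a new direction when a point lies in the span of the previous ones. This gives $e_1,\dots,e_J$. Let $V_j$ be the span of the first $j$ vectors, and let $V=V_J$. Let $\mathcal F_j$ be generated by $X_0$, by $e_1,\dots,e_j$, and by $\nabla H$ on the unit ball of $V_j$. Then, $e_{j+1}$ is $\mathcal F_j$-measurable.

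In a basis that extends $e_1,\dots,e_j$, knowing $\nabla H$ on $V_j$ amounts to knowing the coefficients of the monomials of degree at most one in $x_{j+1},\dots,x_d$. We claim that, given $\mathcal F_j$, the other $W_{\mathbf a}$ are independent standard Gaussians. This holds for $j=0$. Their law is invariant under the rotations of $V_j^\perp$, so we may take $e_{j+1}$ as the next basis vector. Passing to $\mathcal F_{j+1}$ then reveals a deterministic subfamily, which proves the claim by induction.

**Construction.** Let $\operatorname{top}(\mathbf b)$ be the largest index in the support of $\mathbf b\in\mathbb N^J$, with $\operatorname{top}(0)=0$. Step $j$ reveals two kinds of coefficients:

1. the $W_{\mathbf a}$ with $\operatorname{top}(\mathbf a)=j$ and $a_j\ge2$;
2. the $W_{\mathbf b+1_i}$ with $\operatorname{top}(\mathbf b)=j<i\le d$.

For the second kind, $c'_{\mathbf b}=c_{\mathbf b+1_i}$ does not depend on $i$, and $\sum_{\mathbf b}(c'_{\mathbf b})^2x^{\mathbf b}y^{\mathbf b}=\xi'(x\cdot y)$. Let $Z_{\mathbf b}\in V_j^\perp$ have the coordinates $d^{-1/2}W_{\mathbf b+1_i}$. Using the coordinates of $x\in V$ in $e_1,\dots,e_J$, we set
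$$\psi(x)=\sum_{\mathbf b}c'_{\mathbf b}\,x^{\mathbf b}Z_{\mathbf b}.$$
As the radius of convergence of $\xi$ exceeds $1$, the Gaussian series in this proof have square-integrable $C^1$ norms on the unit ball of $\mathbb R^J$.

**Proof of (i).** Expand $\nabla H$ on $V$. The coefficient of $x^{\mathbf b}$, projected on $V_{\operatorname{top}(\mathbf b)}^\perp$, is $c'_{\mathbf b}Z_{\mathbf b}$. Thus, $\nabla H$ and $\psi$ have the same component orthogonal to $V$. Moreover, $x\cdot\psi(x)$ is the sum of the terms of $H|_V$ whose last variable has exponent one. The other terms have coefficients of the first kind. Their sum is $d^{-1/2}$ times a Gaussian series whose law does not depend on $d$, so it tends to $0$ in $C^1$. This gives the value of $H$ and the component of $\nabla H$ in $V$.

**Proof of (ii) and (iii).** Add to each $Z_{\mathbf b}$ independent $\mathcal N(0,1/d)$ coordinates along $e_1,\dots,e_{\operatorname{top}(\mathbf b)}$. This changes $\psi$ by $o(1)$ in $C^1$. Given the previous steps, the modified vectors of step $j$ are independent with law $\mathcal N(0,I/d)$. Hence, all the modified vectors are independent, and independent of $X_0$.

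As a function on $\mathbb R^J$, the modified map is therefore $d^{-1/2}(\psi_1,\dots,\psi_d)$, where the $\psi_l$ are independent Gaussian functions with covariance $\xi'(x\cdot y)$. The law of large numbers for random continuous functions, applied to the products of the $\psi_l$ and of their derivatives, gives (ii). The inner product of the modified map with $e$ has the law of $d^{-1/2}\psi_1$, which gives (iii). ∎

## B SVGD in high dimension

### B.1 Setting

We treat both theorems together. Let $L=M^{1/4}$. In both cases, $\eta=1/M$, $\alpha\in[1/M,1]$, $0\le T_t\le L$ and $N=n^2$.

Let $\delta=M^{-c_0}$. The constants $C$ and $c$ do not depend on $c_0$. We first choose $c_0$ small, and then $C_1$ large. Thus, each factor $\delta^{-C}$ below is at most an arbitrarily small power of $M$, and $n$ exceeds any required power of $M$.

For $q\in(0,1]$, let $\bar\chi(q)=\sqrt{q/\xi'(q)}$ and
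$$\mu(q)=\min_{0<\chi\le\bar\chi(q)}\Big(\frac1\chi+\xi''(q)\chi\Big),\qquad\Theta(q)=(1-q)\mu(q).$$
The function $q\xi''-\xi'$ is nondecreasing. Thus, $\mu=2(\sqrt{q\xi'})'$ below $q_*$, and $\mu=2\sqrt{\xi''}$ above $q_*$. It follows that
$$\mathrm{ALG}=\frac12\int_0^1\mu(q)\,\mathrm dq,\qquad \mu(q)\le Cq^{-1/2}.\tag{5}$$
On $[\delta/2,1]$, the functions $\xi'$, $\xi''$ and $\mu$ are at least $c\delta^C$, and $\mu$ is $C\delta^{-C}$-Lipschitz.

### B.2 Strategy of the proof

The proof has four steps.

1. As $d\to\infty$, the iteration has a deterministic limit, whose response coefficients are nonnegative (Sec. B.3).
2. The swarm keeps its shape while it moves and contracts. This relates the gain in the objective to the contraction (Sec. B.4).
3. If the swarm is slow, the outward force on its center is bounded below in terms of $\mu$. Otherwise, the response would be too large for particles of norm one (Sec. B.5).
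4. The center leaves the origin (Sec. B.6). We then integrate this force along the radius (Sec. B.7 and B.8).

### B.3 The limiting dynamics

Let $\mathbf 1\in\mathbb R^N$ be the vector of ones, and let $\Pi=\mathbf 1\mathbf 1^\top/N$. Let
$$\mathcal C=\{a\Pi+a'(I-\Pi)\mid a,a'\ge0\}.$$
These are the permutation-invariant positive semidefinite matrices. The cone $\mathcal C$ is stable under sums and products. By Schur's theorem, it is also stable under $\odot$, and hence under $\xi'[\cdot]$ and $\xi''[\cdot]$.

**One symmetric step.** Let $X$ have unit rows $x^i$, and let $G$ have rows $g^i$ of norm at most $C$. Suppose that $XX^\top$, $XG^\top$ and $GG^\top$ lie in $\mathcal C$. Let $m$ and $\bar g$ be the mean rows, and let $y^i=x^i-m$ and $h^i=g^i-\bar g$. By symmetry, $y^i$ and $h^i$ are orthogonal to $m$ and $\bar g$. We set
$$q=|m|^2,\qquad F=m\cdot\bar g,\qquad F'=y^i\cdot h^i,\qquad r=x^i\cdot g^i=F+F',$$
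$$w=\bar g-(r+T)m,\qquad\omega=q\bar g-Fm,\qquad\zeta=m\cdot w=(1-q)F-q(F'+T).\tag{6}$$
Let $k\in[e^{-2/\sigma^2},1]$ be the common value of $k_\sigma(x^i,x^j)$ for $i\ne j$.

We evaluate Eq. 2 with $-\nabla f(X^j)=g^j$ and $1/d=0$. As $k_\sigma(x^i,x^j)=k+(1-k)1_{i=j}$, the velocity of particle $i$ is
$$v^i=\alpha k(w-\zeta x^i)+\beta k\omega+\frac{\beta k}{N-1}\big((1-q)h^i-F'y^i\big)+\frac{1-k}N(g^i-rx^i).\tag{7}$$
This reads $v^i=\nu\bar g-\lambda m+\nu'h^i-\lambda'y^i$, where
$$\nu=k(\alpha+\beta q)+\frac{1-k}N,\qquad\lambda=\alpha k(r+T+\zeta)+\beta kF+\frac{(1-k)r}N,$$
$$\nu'=\frac{\beta k(1-q)}{N-1}+\frac{1-k}N,\qquad\lambda'=\alpha k\zeta+\frac{\beta kF'}{N-1}+\frac{(1-k)r}N.$$
Let $z=(1+\eta^2|v^i|^2)^{1/2}$, and let
$$a=\frac{1-\eta\lambda}z,\qquad a'=\frac{1-\eta\lambda'}z,\qquad b=\frac{\eta\nu}z,\qquad b'=\frac{\eta\nu'}z.$$
The next configuration is $AX+BG$, with $A=a\Pi+a'(I-\Pi)$ and $B=b\Pi+b'(I-\Pi)$.

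The quantities $|v^i|$, $|\lambda|$ and $|\lambda'|$ are at most $CL$. Thus, a particle moves by at most $CM^{-3/4}$, and
$$a,a'\in[1/2,2],\qquad b\ge cM^{-2},\qquad0\le b'\le 2/N.$$
In particular, $A,B\in\mathcal C$.

We now return to Algorithm 1. Let $X_t$, $G_t$ and $\Psi_t$ have the rows $X_t^i$, $\nabla H(X^i_t)$ and $\psi(X^i_t)$, where $\psi$ is given by Lemma A.1 for the $N(n+1)$ points of the run.

**Proposition B.1 (Limit).** *For all $s,t\le n$, the matrices $X_tX_s^\top$, $X_tG_s^\top$ and $G_tG_s^\top$ converge in probability to deterministic elements of $\mathcal C$. Moreover, $H(X_t^i)$ converges in probability to a number $E_t$, with $E_0=0$.*

*Proof.* We show by induction that there are deterministic $S_t,R_{ts}\in\mathcal C$ such that
$$X_t=S_tX_0+\sum_{s<t}R_{ts}\Psi_s+o(1).\tag{8}$$
This holds for $t=0$. Suppose that it holds up to time $t$. We have $X_0X_0^\top\to I$. By (ii) and (iii) of Lemma A.1, for $t'\le t$, the matrix $X_tX_{t'}^\top$ converges to
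$$Q_{tt'}=S_tS_{t'}+\sum_{s<t,\,s'<t'}R_{ts}\,\xi'[Q_{ss'}]\,R_{t's'}\in\mathcal C.\tag{9}$$
By the same lemma, $D\psi(x)^\top\psi(y)=\xi''(x\cdot y)y+o(1)$ and $D\psi(x)^\top X_0^j=o(1)$. Inserting Eq. 8 in (i) of Lemma A.1, we obtain
$$G_t=\Psi_t+\sum_{s<t}\Sigma_{ts}X_s+o(1),\qquad\Sigma_{ts}=R_{ts}\odot\xi''[Q_{ts}]\in\mathcal C.\tag{10}$$
Thus, the other Gram matrices converge to elements of $\mathcal C$. Likewise, $H(X_t^i)$ converges to the diagonal entry of $\sum_{s<t}R_{ts}\xi'[Q_{st}]$.

The update has the form $X_{t+1}=\hat AX_t+\hat BG_t$, where $\hat A$ and $\hat B$ are continuous functions of these Gram matrices and of $1/d$. They converge to the matrices $A_t,B_t\in\mathcal C$ of the symmetric step. Hence, Eq. 8 holds at time $t+1$, with $S_{t+1}=A_tS_t+B_t\sum_{s<t}\Sigma_{ts}S_s$ and
$$R_{t+1,t}=B_t,\qquad R_{t+1,s}=A_tR_{ts}+B_t\sum_{s<j<t}\Sigma_{tj}R_{js}\quad(s<t).\tag{11}$$
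These matrices lie in $\mathcal C$, which completes the induction. ∎

From now on, $x_t^i$ and $g_t^i$ are vectors of a Euclidean space that have the limiting inner products. The quantities of the symmetric step receive the index $t$. By Eq. 4, we have that $|E_t|,|g_t^i|\le C$, and
$$|g_t^i-g_s^j|\le C|x_t^i-x_s^j|,\qquad|E_{t+1}-E_t-g_t^i\cdot(x_{t+1}^i-x_t^i)|\le C|x_{t+1}^i-x_t^i|^2.\tag{12}$$
As $f(\hat x)\to-E_n$, Eq. 3 follows, with $c_1=c_0/4$, once we prove
$$E_n\ge\mathrm{ALG}-C\sqrt\delta.\tag{13}$$

Let $q_{ts}=m_t\cdot m_s$. Let $\rho_{ts}$ and $\Gamma_{ts}$ be the eigenvalues of $R_{ts}$ and $\xi'[Q_{ts}]/N$ on $\mathbf 1$. These three numbers are nonnegative, and so is $F_t$.

**Lemma B.2 (Response inequalities).** *The following holds.*

*(i) $\rho_{t+1,t}=b_t$, and $\rho_{t+1,s}\ge a_t\rho_{ts}+b_t\sum_{s<j<t}\xi''(q_{tj})\rho_{tj}\rho_{js}$ for $s<t$.*

*(ii) $q_{tt'}\ge\sum_{s<t,\,s'<t'}\rho_{ts}\rho_{t's'}\Gamma_{ss'}$.*

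*(iii) $\Gamma_{ts}\ge\xi'(q_{ts})$. If $y_t^i\cdot y_s^i\ge1/2$, then $\Gamma_{ts}\ge c/N$.*

*(iv) $F_t\ge b_{t-1}\xi'(q_{t-1,t})$ for $t\geq1$.*

*Proof.* We have $Q_{ts}=q_{ts}\mathbf 1\mathbf 1^\top+Y$, where $Y=(y_t^i\cdot y_s^j)_{ij}$. Both terms lie in $\mathcal C$. Expanding the entrywise powers shows that $\xi''[Q_{ts}]-\xi''(q_{ts})\mathbf 1\mathbf 1^\top\in\mathcal C$, and likewise for $\xi'$. This gives the first bound of (iii), and $\Sigma_{ts}-\xi''(q_{ts})R_{ts}\in\mathcal C$. Taking the eigenvalue on $\mathbf 1$ in Eq. 11 and Eq. 9 gives (i) and (ii). By Eq. 8 and Eq. 10, $F_t\ge\sum_{s<t}\rho_{ts}\Gamma_{st}$, which gives (iv).

Fix $p\ge3$ with $\gamma_p\ne0$. We also have $\xi'[Q_{ts}]-p\gamma_p^2Y^{\odot(p-1)}\in\mathcal C$. The rows of $Y$ sum to zero, so its off-diagonal entries are $-Y_{11}/(N-1)$. Thus,
$$\Gamma_{ts}\ge\frac{p\gamma_p^2}N\,Y_{11}^{p-1}\Big(1-\frac1{N-1}\Big),$$
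which gives the second bound of (iii). ∎

### B.4 The shape of the swarm

We measure the contraction by $\ell_t=-\frac12\log(1-q_t)=-\log|y_t^i|$. The next lemma shows that the swarm nearly keeps its shape. It is an approximate analog of the Möbius structure of mean-field dynamics on the sphere [19].

**Lemma B.3 (Rigidity).** *Along the run, $q_t<1$, and*
$$\ell_{t+1}-\ell_t=-\log a'_t+O(1/N),\qquad\big|y_t^i-\sqrt{1-q_t}\,x_0^i\big|\le\frac Cn,\qquad|F'_t|\le\frac Cn.$$

*Proof.* **Directions.** By Eq. 12, $|h_t^i|\le C|y_t^i|$. Thus,
$$y_{t+1}^i=a'_ty_t^i+b'_th_t^i=a'_t\big(y_t^i+O(|y_t^i|/N)\big).$$
Hence, $y_t^i\ne0$, and the first estimate holds. The direction of $y_t^i$ changes by $O(1/N)$ at each step, and thus by $O(1/n)$ in total. As $|y_0^i-x_0^i|=|m_0|=1/n$, the second estimate follows.

**The force $F'_t$.** We have that
$$F'_t=\frac1N\sum_iy_t^i\cdot g_t^i=\frac{\sqrt{1-q_t}}N\sum_ix_0^i\cdot g_t^i+O(1/n).$$
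We compute the last sum at finite $d$ and pass to the limit. Let $u^i=D\psi(X_t^i)X_0^i$. By Lemma A.1,
$$X_0^i\cdot\nabla H(X_t^i)=X_t^i\cdot u^i+o(1),\qquad X_0^i\cdot u^i=o(1),$$
and $u^i\cdot u^j$ converges to
$$\xi''(1)1_{i=j}+\xi'''(x_t^i\cdot x_t^j)\,(x_0^i\cdot x_t^j)(x_t^i\cdot x_0^j).$$
In particular, $|u^i|\le C+o(1)$. The $x_0^i$ are orthonormal, so Bessel's inequality gives $\sum_{i,j}(x_0^i\cdot x_t^j)^2\le N$. By the Cauchy–Schwarz inequality, the mean $\bar u$ of the $u^i$ satisfies $|\bar u|^2\le C/N+o(1)$.

Let $\bar X_t$ be the mean particle. By the second estimate, $X_t^i=\bar X_t+\sqrt{1-q_t}X_0^i+O(1/n)+o(1)$. Thus,
$$\frac1N\sum_iX_t^i\cdot u^i=\bar X_t\cdot\bar u+O(1/n)+o(1)=O(1/n)+o(1),$$
which gives the third estimate. ∎

We define the dissipation by
$$D_t=k_t\big(\alpha|w_t|^2+\beta\,\bar g_t\cdot\omega_t\big).$$
Both terms are nonnegative, by the Cauchy–Schwarz inequality.

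**Lemma B.4 (Gain and contraction).** *The following holds.*

*(i) $|v_t^i|^2\le C(D_t+N^{-2})$.*

*(ii) $E_{t+1}-E_t=\eta D_t+\eta\alpha k_t\zeta_tT_t+O(\eta^2D_t+1/N)$.*

*(iii) $\ell_{t+1}-\ell_t=\eta\alpha k_t\zeta_t+e_t$, with $-C/N\le e_t\le C(\eta^2D_t+1/N)$. Moreover, $(\ell_{t+1}-\ell_t)^2\le C(\eta^2D_t+1/N)$.*

*Proof.* We omit the index $t$. As $|\omega|^2=q\,\bar g\cdot\omega$ and $|\zeta|\le|w|$, Eq. 7 gives (i). It also gives
$$g^i\cdot v^i=\alpha k(\bar g-rm)\cdot w+\beta k\,\bar g\cdot\omega+O(1/N)=D+\alpha k\zeta T+O(1/N).$$
A particle moves by $\eta v^i+O(\eta^2|v^i|^2)$, so (ii) follows from Eq. 12.

Finally, $-\log a'=\log z-\log(1-\eta\lambda')$ lies between $\eta\lambda'$ and $\eta\lambda'+C\eta^2(|v^i|^2+\lambda'^2)$. As $\lambda'=\alpha k\zeta+O(1/N)$ and $(\alpha k\zeta)^2\le D\le CL^2$, Lemma B.3 gives (iii). ∎

### B.5 The force on a slow swarm

Let $\tau=\lceil M^{5/4}\rceil$. We call a time $t$ *calm* if $t\ge\tau$ and $\eta\sum_{s=t-\tau}^{t-1}D_s\le M^{-1/2}$. Each $D_s$ appears in at most $\tau$ such sums. Thus,
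$$\eta\sum_{t<n}D_t\le C\quad\Longrightarrow\quad\text{at most }CM^{7/4}\text{ times are not calm.}\tag{14}$$

The next lemma is the key step. It takes the place of the escape from saddle points that noise provides in [21].

**Lemma B.5 (Outward force).** *If $t$ is calm and $q_t\ge\delta/2$, then $F_t\ge(1-\delta)\,q_t\,\mu(q_t)$.*

*Proof.* Let $q=q_t$ and $\varepsilon=M^{-1/8}$. We write $\tilde O$ for a quantity bounded by $C\delta^{-C}\varepsilon$. All the times in this proof lie in $[t-\tau,t]$.

**Freezing the coefficients.** By (i) of Lemma B.4 and the Cauchy–Schwarz inequality, each particle moves by at most $C\varepsilon$ in this window. The number $\nu_s$ is a Lipschitz function of $q_s$, it is at least $cq_s$, and $z_s=1+O(1/M)$. Thus,
$$q_{ss'}=q(1+\tilde O),\qquad m_t\cdot\bar g_s=F_t+\tilde O,\qquad b_s=\eta\nu_t(1+\tilde O).$$
Taking the inner product of $m_{u+1}=a_um_u+b_u\bar g_u$ with $m_t$, we obtain
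$$a_u\frac{q_{tu}}{q_{t,u+1}}=1-b_u\Big(\frac{F_t}q+\tilde O\Big).$$
Let $\tilde\rho_{us}=\rho_{us}\,q_{t,s+1}/q_{tu}=\rho_{us}(1+\tilde O)$. By (i) of Lemma B.2, there are positive numbers
$$b=\eta\nu_t(1+\tilde O),\qquad\Lambda=\sqrt{\xi''(q)}+\tilde O,\qquad\hat\mu=F_t/q+\tilde O,$$
such that
$$\tilde\rho_{u+1,u}\ge b,\qquad\tilde\rho_{u+1,s}\ge(1-b\hat\mu)\tilde\rho_{us}+b\Lambda^2\sum_{s<j<u}\tilde\rho_{uj}\tilde\rho_{js}.\tag{15}$$
These inequalities remain true if $\hat\mu$ is increased by $3\varepsilon$. In both cases, $1-b\hat\mu-2b\Lambda\ge0$.

**Comparison.** Let $S$ have the semicircle law on $[-2,2]$, and let
$$\varrho_{j+1}=b\,\mathbb E(1-b\hat\mu+b\Lambda S)^j,\qquad j\ge0.$$
The moments of a shifted semicircle law satisfy the Motzkin recursion. Here, it reads
$$\varrho_1=b,\qquad\varrho_{j+1}=(1-b\hat\mu)\varrho_j+b\Lambda^2\sum_{0<i<j}\varrho_i\varrho_{j-i}.$$
(See [16] for a continuous-time version.) By induction on $u-s$, Eq. 15 gives $\tilde\rho_{us}\ge\varrho_{u-s}$.

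All the terms in (ii) of Lemma B.2 are nonnegative, so we may discard those outside the window. With (iii) of that lemma, this gives
$$q\ge(\xi'(q)+\tilde O)\Big(\sum_{s=t-\tau}^{t-1}\rho_{ts}\Big)^2.$$
Therefore,
$$\sum_{j=1}^\tau\varrho_j\le\bar\chi(q)+\tilde O.\tag{16}$$

**Excluding an instability.** We have that $b\varepsilon\tau\ge c\delta M^{1/8}\ge M^{1/16}$. Suppose that $\hat\mu\le2\Lambda-2\varepsilon$. The event $\Lambda S\ge2\Lambda-\varepsilon$ has probability at least $c\varepsilon^{3/2}$. Thus,
$$\varrho_\tau\ge cb\,\varepsilon^{3/2}(1+b\varepsilon)^{\tau-1}.$$
This grows faster than any power of $M$, which contradicts Eq. 16. After increasing $\hat\mu$ by $3\varepsilon$, we may thus assume that $\hat\mu\ge2\Lambda+\varepsilon$.

**Conclusion.** Let $\chi=\mathbb E(\hat\mu-\Lambda S)^{-1}$. The Stieltjes transform of the semicircle law satisfies $\hat\mu=1/\chi+\Lambda^2\chi$. Summing a geometric series, we obtain
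$$\sum_{j=1}^\tau\varrho_j\ge(1-e^{-b\varepsilon\tau})\chi.$$
By Eq. 16, $\chi\le\bar\chi(q)+\tilde O$. We use $\min(\chi,\bar\chi(q))$ in the definition of $\mu(q)$. As $c\sqrt\delta\le\bar\chi(q)\le C\delta^{-C}$, this gives
$$\mu(q)\le\hat\mu+\tilde O=F_t/q+\tilde O.$$
Finally, $\mu(q)\ge c\delta^C$, so the error is at most $\delta\mu(q)$ when $c_0$ is small. ∎

### B.6 Leaving the origin

The center starts at $q_0=1/N$, where Lemma B.5 does not apply. The fluctuation of the mean of $N$ gradients is enough to push it outward.

**Lemma B.6 (Escape).** *Let $t_0\le n/2$. Suppose that $T_t\le1/n$ whenever $t\ge t_0$ and $q_t\le\delta$. Then, there is a first time $t_1\ge t_0$ such that $q_{t_1}\ge\delta$. It satisfies $t_1\le t_0+\delta n/2$, and $q_t\ge\delta/2$ for $t_1\le t\le n$.*

*Proof.* Let $t\ge t_0$ with $q_t\le\delta$. By Eq. 6 and Lemmas B.3 and B.4,
$$\ell_{t+1}-\ell_t\ge\eta\alpha k_t\Big(\frac{F_t}2-\frac Cn\Big)-\frac CN.\tag{17}$$

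**Up to $1/M$.** Suppose that $q_t\le1/M$ on an interval $[t_0,t']$. Summing Eq. 17 and using $\alpha\ge1/M$, we obtain $\eta\sum_{t_0\le t<t'}F_t\le C$. On this interval, $\lambda_t-\lambda'_t\le F_t+C/n$, so that
$$a_t\ge a'_t\,e^{-C\eta(F_t+1/n)}.$$
By Lemma B.3, the product of the $a'_t$ over any subinterval is at least $c$. The same then holds for the $a_t$. By (i) of Lemma B.2, $\rho_{ts}\ge cM^{-2}$ for $t_0\le s<t\le t'$. Lemma B.3 also gives $y_s^i\cdot y_{s'}^i\ge1/2$ on this interval.

Fix $p\ge3$ with $\gamma_p\ne0$, and let $\varphi(t)=\min_{t\le s,s'\le t'}\sqrt{q_{ss'}}$. In (ii) of Lemma B.2, we keep the terms with $s,s'\in[t,t+j)$, and we apply (iii). For $t_0\le t<t+j\le t'$, this gives
$$\varphi(t+j)\ge cM^{-2}\,j\,\max\big(\varphi(t)^{p-1},1/n\big).$$
Thus, $\varphi$ reaches $n^{-1/(p-1)}$ within $CM^2n^{1-1/(p-1)}$ steps. From any level $u\le1$, it reaches $2u$ within $CM^2u^{2-p}$ steps. These doubling times form a geometric series. As $\varphi\le1$, we obtain
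$$t'-t_0\le CM^2n^{1-1/(p-1)}\le\delta n/4.$$

**From $1/M$ to $\delta$.** Let $t\ge t_0$ with $q_t\in[1/M,\delta]$. Then, $t\geq1$. As $|m_t-m_{t-1}|\le CM^{-3/4}$, we have $q_{t-1,t}\ge q_t/2$. By (iv) of Lemma B.2, $F_t\ge M^{-C}$. Eq. 17 then gives $\ell_{t+1}-\ell_t\ge M^{-C}$. Hence, $q_t$ reaches $\delta$ within $M^C$ further steps, which proves the bound on $t_1$.

**After $t_1$.** One step changes $q_t$ by less than $\delta/2$, and $q_t$ increases when it lies in $[\delta/2,\delta]$. Thus, it stays above $\delta/2$. ∎

### B.7 Proof of Theorem 3.2

Here, $\alpha=1/M$ and $T\le1/n$, so that $|\eta\alpha k_t\zeta_t|\le CM^{-2}$.

**Dissipation.** We sum (ii) of Lemma B.4. As $E_0=0$ and $E_n\le C$, we obtain
$$\eta\sum_{t<n}D_t\le C,\qquad E_n\ge\eta\sum_{t<n}D_t-\frac CM.\tag{18}$$
By Eq. 14 and (iii) of Lemma B.4,
$$\sum_{t\text{ not calm}}|\eta\alpha k_t\zeta_t|+\sum_{t<n}|e_t|+\sum_{t<n}(\ell_{t+1}-\ell_t)^2\le CM^{-1/4}.\tag{19}$$

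**Contraction.** Let $t_1$ be given by Lemma B.6 with $t_0=0$, so that $q_{t_1}\le2\delta$. Let $t\ge t_1$ be calm, with $q_t\le1-\delta$. By Eq. 6 and Lemmas B.3 and B.5,
$$\zeta_t\ge(1-\delta)q_t\Theta(q_t)-C/n\ge(1-2\delta)q_t\Theta(q_t)\ge M^{-C}.\tag{20}$$
Suppose that $q_t$ stays below $1-\delta$ from time $t_1$ to time $n$. Then, Eq. 19 and Eq. 20 give $\ell_n\ge nM^{-C}-C$, which contradicts $\ell_n\le\frac12\log(1/\delta)$. Thus, there is a first time $t_2\in(t_1,n]$ such that $q_{t_2}\ge1-\delta$.

**Integration.** For a calm time $t\in[t_1,t_2)$, the Cauchy–Schwarz inequality and Eq. 20 give
$$D_t\ge\alpha k_t\zeta_t^2/q_t\ge(1-2\delta)\,\Theta(q_t)\,\alpha k_t\zeta_t.$$
With $q=1-e^{-2\ell}$, the derivative of $\frac12\int_0^q\mu$ with respect to $\ell$ is $\Theta(q)$. For $q\ge\delta/2$, this derivative is bounded by $C\delta^{-C}$ and is $C\delta^{-C}$-Lipschitz. By Taylor's formula and Eq. 19,
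$$\begin{aligned}\frac12\int_{q_{t_1}}^{q_{t_2}}\mu&\le\sum_{t_1\le t<t_2}\Theta(q_t)(\ell_{t+1}-\ell_t)+C\delta^{-C}M^{-1/4}\\&\le\frac{\eta}{1-2\delta}\sum_{t<n}D_t+C\delta^{-C}M^{-1/4}.\end{aligned}$$
By Eq. 5, the left-hand side is at least $\mathrm{ALG}-C\sqrt\delta$. With Eq. 18, this proves Eq. 13, and thus Eq. 3.

**Later iterations.** Let $T=0$ and let $d$ be finite. The field $v$ of Eq. 2 lies in the reproducing kernel Hilbert space of $K_\alpha$. Its norm satisfies
$$\|v\|^2=\frac1N\sum_i\nabla H(X^i)\cdot v(X^i).$$
As $K_\alpha(x,x)=P_x$, we have $|v(x)|\le\|v\|$. On the event of Eq. 4, each step thus increases the mean of $H$ over the particles by at least $(\eta-C\eta^2)\|v\|^2\ge0$. At time $n$, this mean converges to $E_n$. The best particle is always at least as good as the mean, which proves the last statement. ∎

### B.8 Proof of Theorem 4.1

Here, $\alpha=1$ and $T_t=L(q_t-t/n)_+$. Let
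$$U(\theta,\ell)=\int_0^\ell L\big(1-e^{-2l}-\theta\big)_+\,\mathrm dl.$$
Then, $\partial_\ell U(t/n,\ell_t)=T_t$, and $\partial_\ell U$ is $2L$-Lipschitz in $\ell$.

**Dissipation.** By Lemma B.4, and as $CL\eta\le1/2$,
$$E_{t+1}-E_t\ge\frac\eta2D_t+U(t/n,\ell_{t+1})-U(t/n,\ell_t)-\frac{CL}N.$$
We sum this inequality by parts. We have $U(1,\cdot)=0$, $U(0,\ell_0)\le L/N$, and
$$-\partial_\theta U(\theta,\ell_t)=\int_0^{q_t}\frac{L\,1_{u>\theta}}{2(1-u)}\,\mathrm du.$$
Let $\mathcal T(u)$ be the Lebesgue measure of $\{\theta\in(0,u)\mid q_{\lceil n\theta\rceil}>u\}$. Fubini's theorem gives
$$E_n\ge\frac\eta2\sum_{t<n}D_t+\int_0^1\frac{L\,\mathcal T(u)}{2(1-u)}\,\mathrm du-\frac{CL}n.\tag{21}$$
In particular, $\eta\sum_{t<n}D_t\le C$.

**Good times.** By Lemma B.6 with $t_0=\lceil\delta n\rceil$, we have $q_t\ge\delta/2$ for $t\ge2\delta n$. We call a time $t\in[2\delta n,n)$ *good* if it is calm and $D_t\le M^{-2}$. By Eq. 14 and Markov's inequality, at most $CM^3$ times of this range are not good.

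At a good time, $|\zeta_t|\le C/M$. If, moreover, $q_t\le1-\delta$, then Eq. 6 and Lemmas B.3 and B.5 give
$$T_t=\frac{(1-q_t)F_t-\zeta_t}{q_t}-F'_t\ge(1-2\delta)\Theta(q_t)>0.\tag{22}$$

**Integration.** Let $u\in[3\delta,1-\delta]$, and let $\Delta=(1-3\delta)\Theta(u)/L$. Then, $\Delta\le C\delta^{-C}/L\le\delta$. Let $t$ be a good time with $t/n>u-\Delta$. We claim that $q_t>u$.

Otherwise, Eq. 22 applies. As $T_t>0$, we have $u-\Delta<t/n<q_t\le u$, so that
$$T_t<L\Delta=(1-3\delta)\Theta(u).$$
On the other hand, the Lipschitz bound on $\Theta$ gives
$$T_t\ge(1-2\delta)\big(\Theta(u)-C\delta^{-C}/L\big)\ge(1-3\delta)\Theta(u).$$
This contradiction proves the claim.

Hence, $\mathcal T(u)\ge\Delta-CM^3/n$. By Eq. 21 and Eq. 5,
$$E_n\ge\frac{1-3\delta}2\int_{3\delta}^{1-\delta}\mu(u)\,\mathrm du-\frac{M^C}n\ge\mathrm{ALG}-C\sqrt\delta.$$
This is Eq. 13, which concludes the proof. ∎
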